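# Spare atoms in sparse coding for transfer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary learned from $T$ tasks is usually compared with the best dictionary of the same size. We ask what is gained if it may have $rK$ atoms while its competitor has $K$. For convex Lipschitz losses on a Hilbert space, we bound the excess transfer risk through the largest eigenvalues of the tasks' input covariances, with no dependence on their traces or on the dimension. Up to logarithms, learning the dictionary costs $(K/T)^{r/(2r+2)}$ if these eigenvalues are bounded on average, and $(K/T)^{(2^r-1)/(2^{r+1}-1)}$ if they are bounded uniformly. Both exponents are optimal for every $r$ and $K\ge r+2$, already for the absolute loss and with unlimited data per task. Hence no fixed factor $r$ gives the rate $\sqrt{K/T}$. Up to logarithms, a factor $\ln T$ gives it in the first case and a factor of order $\ln\ln T$ gives it in the second.

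## 1 Introduction

Sparse coding lets related tasks share a dictionary from which each task builds its own predictor. Maurer, Pontil and Romera-Paredes (2013), henceforth MPR, analysed this method for $K$ atoms, $T$ tasks and $m$ examples per task. Their bounds involve the average trace $S_1$ and the average largest eigenvalue $S_\infty$ of the empirical input covariances. The ratio $S_1/S_\infty$ is an effective dimension.

On the training tasks, their cost of learning the dictionary is of order $\sqrt{S_1K/(mT)}$, which is at most $\sqrt{S_\infty K/T}$. On new tasks it is $K\sqrt{S_1/T}$. MPR conjectured that $K$ could be replaced by $\sqrt K$. Even then, transfer would require a number of tasks proportional to the effective dimension, however much data each task supplied.

In this work we ask whether the trace can be removed from the transfer bound, and whether the answer depends on the size of the learned dictionary. In MPR's bounds an oversized dictionary must be paid for with more tasks. We show that, used properly, it needs polynomially fewer tasks, and we determine the exponent for every ratio of sizes.

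The setting is Baxter's (2000) model of learning to learn. The closest results are those of MPR and their extension in Maurer et al. (2016), whose transfer bound also contains the trace. Tripuraneni et al. (2021) and Even and Massoulié (2025) assume a planted representation and obtain dimension-dependent bounds. Aliakbarpour et al. (2024) reduce learning to learn to multitask learning, but the resulting learner is improper. Here the output remains a dictionary, and new tasks are still solved by the Lasso. Extra centres are a standard computational device in clustering (Makarychev et al., 2016), whereas our extra atoms serve a statistical purpose.

The difficulty is related to the failure of uniform convergence in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016; Carmon et al., 2024). Regularization repairs that failure, but minimizing over the code destroys the convexity on which the repair relies. For the related online problem of playing $K$ points and paying the smallest loss, Bubeck et al. (2021) obtained dimension-free regret for linear losses and left the convex case open.

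Section 2 describes the method. Section 3 gives the upper and lower bounds, and Section 4 concludes. Proofs are in the appendix.

## 2 Method

Let $H$ be a Hilbert space. We use the following notation, mostly that of MPR.

- $\mathcal D_K$ is the set of dictionaries $D=(d_1,\dots,d_K)$ with $\|d_k\|\le1$. We write $D\gamma=\sum_k\gamma_kd_k$, and codes satisfy $\|\gamma\|_1\le\alpha$.
- The loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\ell(0,y)$ is integrable. MPR assume boundedness in place of convexity.
- An environment $\mathcal E$ is a distribution of tasks $\tau$. Each task is a law $\mu_\tau$ of pairs $(x,y)$ with $\|x\|\le1$, and has covariance $C_\tau=\mathbb E\,x\otimes x$. A sample $\mathbf z=(\mathbf x,\mathbf y)$ is drawn by taking $\tau\sim\mathcal E$ and $\mathbf z\sim\mu_\tau^m$. The data $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_T)$ consist of $T$ independent samples.
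- $\lambda(\mathbf x)$ is the largest eigenvalue of $\frac1m\sum_ix_i\otimes x_i$, and $S_\infty=\mathbb E\lambda(\mathbf x)$.

For a dictionary of any size put
$$\hat R_D(\mathbf z)=\min_{\|\gamma\|_1\le\alpha}\frac1m\sum_i\ell(\langle D\gamma,x_i\rangle,y_i).$$
The Lasso $A_D$ returns a minimizing predictor $D\gamma$. Its expected test loss on a new task is the transfer risk $R_{\mathcal E}(A_D)$. The benchmark always has $K$ atoms:
$$R_{\rm opt}=\inf_{D\in\mathcal D_K}\mathbb E_\tau\min_{\|\gamma\|_1\le\alpha}\mathbb E_{\mu_\tau}\ell(\langle D\gamma,x\rangle,y).$$
The method of MPR computes
$$\hat D\in\arg\min_{D\in\mathcal D_K}\frac1T\sum_t\hat R_D(\mathbf z_t).\tag{1}$$

We post-process $\hat D$. Given a weight $G(\mathbf z)\ge\sqrt{\lambda(\mathbf x)}$, define
$$f_{\mathbf z}(w)=\frac1{L\alpha G(\mathbf z)m}\sum_i\big[\ell(\alpha\langle w,x_i\rangle,y_i)-\ell(0,y_i)\big],\qquad g_D(\mathbf z)=\min_{\|\gamma\|_1\le1}f_{\mathbf z}(D\gamma),$$
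with $f_{\mathbf z}=0$ if $G(\mathbf z)=0$. Then $f_{\mathbf z}$ is convex and 1-Lipschitz, $-1\le g_D\le0$, and
$$\hat R_D=\hat R_0+L\alpha\,G\,g_D.\tag{2}$$

At a minimizer $w$ in the definition of $g_D(\mathbf z)$, first-order optimality provides a subgradient $v$ of $f_{\mathbf z}$ with $\|v\|\le1$ and $\langle v,D\gamma-w\rangle\ge0$ whenever $\|\gamma\|_1\le1$. Fix one such $v=v(\mathbf z,D)$. For any $D'\in\mathcal D_K$ we have $f_{\mathbf z}(D'\gamma)\ge f_{\mathbf z}(w)+\langle v,(D'-D)\gamma\rangle$, and so
$$g_D(\mathbf z)-g_{D'}(\mathbf z)\le\max_k|\langle d'_k-d_k,v\rangle|.\tag{3}$$

The procedure has three steps.

1. Compute $\hat D$ and set $D=D_0=0$.
2. For $j=1,\dots,J$, repeat the following while some $t$ has $g_D(\mathbf z_t)>g_{\hat D}(\mathbf z_t)+2^{-j}$. Let $v=v(\mathbf z_t,D)$. By (3) there are an index $k$ and a sign with $\pm\langle\hat d_k-d_k,v\rangle>2^{-j}$. Replace $d_k$ by the projection of $d_k\pm2^{-j}v$ onto the unit ball. When no such $t$ remains, record $D_j=D$.
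3. Choose a set $\mathcal J$ of at most $r$ stages and return the concatenation $\tilde D\in\mathcal D_{rK}$ of the $D_j$, $j\in\mathcal J$, padded with zero atoms if necessary.

The choices of $G$, $J$ and $\mathcal J$ are given in Section B.1. Early dictionaries are coarse, but they depend on few tasks and generalize well. Later ones are accurate on most new tasks and may fail badly on a few. On those few, the Lasso can fall back on the earlier atoms.

## 3 Learning bounds

The results are governed by the exponents
$$\beta_r=\frac r{2r+2},\qquad\kappa_r=\frac{2^r-1}{2^{r+1}-1}.$$

### 3.1 Learning to learn

**Theorem 1.** *Let $T\ge3$, $r\ge1$ and $\theta=18K(\ln T)/T$. The procedure can be run so as to satisfy either of the following bounds in every environment.*

*(i)*
$$\mathbb E\,R_{\mathcal E}(A_{\tilde D})-R_{\rm opt}\le6rL\alpha\sqrt{S_\infty}\;\theta^{\beta_r}+L\alpha\sqrt{\frac{8S_\infty\ln(2rK)}m}.$$

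*(ii) For any given $\Lambda>0$,*
$$\mathbb E\,R_{\mathcal E}(A_{\tilde D})-R_{\rm opt}\le20L\alpha\sqrt\Lambda\,(\ln T)^2\,\theta^{\kappa_r}+L\alpha\sqrt{\frac{8S_\infty\ln(2rK)}m}+2L\alpha\,\mathbb E\big(\sqrt{\lambda(\mathbf x)}-\sqrt\Lambda\big)_+.$$

We note some consequences.

1. With $r=\lceil\ln T\rceil$, the first term in (i) is of order $L\alpha\sqrt{S_\infty K(\ln T)^3/T}$. Up to logarithms, this has the dependence on $K$ that MPR conjectured for (1), and it also replaces $S_1$ by $S_\infty$. The spare atoms enter the second term only through a logarithm.

2. If $\lambda(\mathbf x)\le\Lambda$ almost surely, the last term in (ii) vanishes. Far fewer atoms then suffice, because $\theta^{\kappa_r}\le\sqrt{2\theta}$ as soon as $r\ge\log_2\log_2T$.

3. For inputs uniform on the sphere of $\mathbb R^d$, we have $S_1=1$ while $S_\infty$ is of order $1/m+1/d$. For $m\le d$ the rate in Remark 1 is therefore $\sqrt{K/(mT)}$ up to logarithms. Transfer then matches MPR's multitask bound, and more examples per task do reduce the number of tasks needed.

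4. The post-processing makes at most $T$ updates, each found by solving at most $T$ Lasso problems. The only nonconvex step is (1).

The proof, in Section B.1, combines perceptron-type covers (Zhang, 2002) with sample compression (Littlestone and Warmuth, 1986). Convexity makes $D_j$ approximate $\hat D$ from one side only, which is not enough for ordinary chaining. Keeping several stages lets us truncate the increments of the chain. Part (ii) also exploits the small variance of nonnegative variables with small mean, as do Carmon et al. (2024), and its grid of stages resembles that of batched bandits (Perchet et al., 2016).

### 3.2 Lower bounds

**Theorem 2.** *Let $H$ be infinite dimensional and $\ell(y',y)=|y'-y|$. For $r\ge1$ and $\xi>0$ there is $c=c(r,\xi)>0$ such that the following holds for all $T\ge K\ge r+2$ and $\alpha>0$.*

*(i) There are $\Lambda>0$ and a finite set of environments, each with $\mathbb E_\tau\|C_\tau\|\le\Lambda$, such that for every $m$ and every possibly randomized rule $\mathbf Z\mapsto D(\mathbf Z)\in\mathcal D_{rK}$, one of them has*
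$$\mathbb E\,R_{\mathcal E}(A_{D(\mathbf Z)})-R_{\rm opt}\ge c\,\alpha\sqrt\Lambda\,(K/T)^{\beta_r+\xi}.$$

*(ii) The same holds with $\sup_\tau\|C_\tau\|\le\Lambda$ and with $\kappa_r$ in place of $\beta_r$.*

We add two comments.

1. The proof reveals the distributions of the training tasks to the learner, and allows the best code on each new task. The obstruction is therefore a shortage of tasks alone.

2. No number $K'$ of atoms improves on $\sqrt{K/T}$, so Remarks 1 and 2 after Theorem 1 reach the best possible rate up to logarithms. To see this, let $n=\lceil2T/K\rceil$. Take orthonormal vectors $e_{k,i,l}$ with $k\le K$, $i\le n$, $l\le M$, and independent uniform $\sigma_{ki}\in\{1,\dots,M\}$. Let task $(k,i)$ have probability $1/(Kn)$ and be the point mass at $x=e_{k,i,\sigma_{ki}}$, $y=\alpha/\sqrt n$. Then $\Lambda=1$ and $R_{\rm opt}=0$. A new task is unseen with probability at least $1/2$, and in that case the prediction has mean absolute value at most $\alpha\sqrt{K'/M}$. For large $M$ the risk is at least $\alpha/(4\sqrt n)$.

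The proof of Theorem 2, in Section B.2, uses $r+1$ levels of increasingly rare tasks. Each level forces a predictor to commit to some codeword, without saying which one is correct. Rarer levels penalize wrong commitments, but are seen too seldom to reveal the correct ones. A learner must then spend $r+1$ dimensions where the benchmark spends one.

The main work is to force commitment with a scalar loss and bounded covariance. For this we construct small-bias sets of nearly linear size whose small bias can be certified on subspaces of low dimension. We start from polynomial evaluation (Alon et al., 1992) and alternate tensor products with amplification, as Kopparty et al. (2017) do for locally testable codes. The amplification is a form of derandomized squaring (Rozenman and Vadhan, 2005). Reasoning from locally consistent distributions is in the spirit of no-signalling proofs (Kalai et al., 2014).

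### 3.3 The limit of large samples

A Hilbert–Schmidt variance estimate gives $\mathbb E\,|\lambda(\mathbf x)-\|C_\tau\||\le m^{-1/2}$. As $m\to\infty$, therefore, $S_\infty\to\mathbb E_\tau\|C_\tau\|$, and the last term of Theorem 1(ii) tends to zero whenever $\sup_\tau\|C_\tau\|\le\Lambda$. In this limit the two theorems match.

For fixed $r$ and $K\ge r+2$, the worst-case number of tasks needed for excess risk $L\alpha\sqrt\Lambda\,\varepsilon$ is as follows, up to factors $\varepsilon^{-o(1)}$ and powers of $\ln K$.

| Atoms | $\mathbb E_\tau\lVert C_\tau\rVert\le\Lambda$ | $\sup_\tau\lVert C_\tau\rVert\le\Lambda$ |
|---|---|---|
| $K$ | $K\varepsilon^{-4}$ | $K\varepsilon^{-3}$ |
| $2K$ | $K\varepsilon^{-3}$ | $K\varepsilon^{-7/3}$ |
| $3K$ | $K\varepsilon^{-8/3}$ | $K\varepsilon^{-15/7}$ |
| $rK$ | $K\varepsilon^{-2-2/r}$ | $K\varepsilon^{-2-1/(2^r-1)}$ |

## 4 Summary

For convex losses, the number of tasks needed to learn a dictionary need not grow with the effective dimension of the inputs. It depends instead on how many spare atoms are allowed, and we have determined the exponent of this dependence for each fixed ratio $r$.

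Several questions remain. The lower bounds use exponentially large dimension and meet the upper bounds only for correspondingly large $m$, so intermediate dimensions may behave differently. They do not cover $K\le r+1$, nor determine the exact growth of $r$ with $T$ that the square-root rate requires. Particular losses, such as the square loss, may also admit better exponents.

# Appendix

## A Notation and tools

Measurability issues are ignored. We write $P$ for expectation over a fresh sample $\mathbf z$ and $\hat P$ for the average over $\mathbf z_1,\dots,\mathbf z_T$.

### A.1 Standard inequalities

If $X_1,\dots,X_n$ are i.i.d. and nonnegative, then (Maurer, 2003)
$$\Pr\Big\{\sum_iX_i<n\,\mathbb EX_1-\sqrt{2nx\,\mathbb EX_1^2}\Big\}\le e^{-x}.\tag{4}$$
If $\epsilon$ is a vector of independent uniform signs, Khintchine's inequality $\mathbb E|\langle\epsilon,v\rangle|\ge\|v\|/\sqrt2$ (Szarek, 1976) gives
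$$\mathbb E\langle\epsilon,v\rangle_+\ge\|v\|/3.\tag{5}$$

The next lemma is the within-task step of MPR.

**Lemma 3.** *We have $\inf_{D\in\mathcal D_K}P\hat R_D\le R_{\rm opt}$, and every $D\in\mathcal D_{K'}$ satisfies*
$$R_{\mathcal E}(A_D)\le P\hat R_D+L\alpha\sqrt{8S_\infty\ln(2K')/m}.$$

*Proof.* The expectation of a minimum is at most the minimum of the expectations, which gives the first claim. Symmetrization and contraction bound $R_{\mathcal E}(A_D)-P\hat R_D$ by $\frac{2L\alpha}m\mathbb E\max_k|\sum_i\epsilon_i\langle d_k,x_i\rangle|$. Given $\mathbf x$, each sum is subgaussian with variance proxy $m\lambda(\mathbf x)$, so the maximum has mean at most $\sqrt{2m\lambda(\mathbf x)\ln(2K')}$. Apply Jensen's inequality. ∎

### A.2 A local Fourier norm

Let $V$ be a finite vector space over $\mathbb F_2$ and $u_V$ its uniform law. For a signed measure $\mu$ and a character $\chi$, put $\hat\mu(\chi)=\sum_v\mu(v)\chi(v)$. For $s\ge1$ define
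$$|\mu|_s=\min\Big\{\sum_U\|\hat\mu_U\|_\infty:\ \mu=\sum_U\mu_U\Big\},$$
where $U$ ranges over subspaces of dimension at most $s$ and $\mu_U$ is supported on $U$. This is a norm, it decreases with $s$, and
$$|\mu(0)|\le\|\hat\mu\|_\infty\le|\mu|_s\le\sum_v|\mu(v)|.\tag{6}$$

**Lemma 4.**

*(i) Pushing forward by a linear map does not increase $|\cdot|_s$.*

*(ii) $|\mu*\mu|_{2s}\le|\mu|_s^2$.*

*(iii) Let $g\mapsto v_g$ be any map from a finite $\mathbb F_2$-space $\Gamma$ to $V$. For $\mu$ on $\Gamma$ put $\Psi\mu=\sum_t\mu(t)\,\mathbb E_{g\in\Gamma}\,\delta_{v_g+v_{g+t}}$. Then $|\Psi\mu|_{2^s}\le|\mu|_s$.*

*Proof.* For (i) and (ii), push forward or convolve the pieces of an optimal decomposition.

For (iii) it suffices to treat one piece $\mu$, supported on $U$. Then $\Psi\mu=\mathbb E_g\mu_g$, where
$$\mu_g=\mathbb E_{a\in U}\sum_{t\in U}\mu(t)\,\delta_{v_{g+a}+v_{g+a+t}}.$$
This measure is supported on the span of at most $2^s$ vectors. For a character $\chi$ of $V$ put $f(a)=\chi(v_{g+a})$, a unit vector in $L_2(u_U)$. Then $|\hat\mu_g(\chi)|=|\langle f,\mu*f\rangle|\le\|\hat\mu\|_\infty$. ∎

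### A.3 Short families that are close to uniform

Let $\mathbb F$ be a finite field of characteristic 2. Families may contain repetitions. For a finite family $\Omega$ in $\mathbb F^d$ and a finite $\mathbb F$-space $X$, let $\nu_{\Omega,X}$ be the law of $\omega\otimes x$, with $\omega\in\Omega$ and $x\in X$ independent and uniform. Call $\Omega$ *$(\eta,s)$-good* if
$$|\nu_{\Omega,X}-u_{\mathbb F^d\otimes X}|_s\le\eta\quad\text{for every }X.$$
Tensor products are over $\mathbb F$. Dimensions in $|\cdot|_s$ are over $\mathbb F_2$.

**Lemma 5.**

*(i) For $h\ge2$ and nonempty $I\subseteq\mathbb F$, the family $(1,t,\dots,t^{h-1})$, $t\in I$, is $\big((h+5)/|I|,\ h^2\log_2|\mathbb F|\big)$-good.*

*(ii) If $\Omega$ is $(\eta,s)$-good and $\Omega'$ is $(\eta',s)$-good, then the family $\Omega\otimes\Omega'$ of all $\omega\otimes\omega'$ is $(\eta+\eta',s)$-good.*

*(iii) Let $(\omega_g)_{g\in\Gamma}$ be $(\eta,s)$-good and indexed by an $\mathbb F_2$-space $\Gamma$. Let $\Theta$ be a family in $\Gamma$ whose uniform law $\vartheta$ satisfies $|\vartheta-u_\Gamma|_{s'}\le\eta'$. Then the family $\omega_g+c\,\omega_{g+t}$, with $g\in\Gamma$, $t\in\Theta$, $c\in I$, is*
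$$\big(\eta^2+3\eta'+7/|I|,\ \max\{2s,\,2^{s'},\,4\log_2|\mathbb F|\}\big)\text{-good}.$$

*Proof.* (i) First let $X=\mathbb F^h$, so that the ambient space consists of $h\times h$ matrices. Its characters are indexed by matrices $C$ through the trace form. For $C\ne0$,
$$\hat\nu_{\Omega,X}(C)=\Pr_\omega\{\omega^\top C=0\}\le(h-1)/|I|,$$
since a nonzero column of $C$ is a polynomial of degree less than $h$. Using the whole space as the only piece bounds the norm by $(h-1)/|I|$.

For general $X$, push forward by $\mathrm{id}\otimes M$ and average over uniformly random linear maps $M:\mathbb F^h\to X$. The image of $\omega\otimes a$ has law $\nu_{\Omega,X}$ given $a\neq0$, and $a=0$ has probability at most $1/|\mathbb F|$. The image of an invertible matrix is uniform, and a uniform matrix is singular with probability at most $2/|\mathbb F|$. By (6), these exceptions add at most $6/|\mathbb F|$.

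(ii) Let $\Omega'$ lie in $\mathbb F^{d'}$. Push its bound forward by $v\mapsto\omega\otimes v$ and average over $\omega\in\Omega$. This gives $|\nu_{\Omega\otimes\Omega',X}-\nu_{\Omega,\mathbb F^{d'}\otimes X}|_s\le\eta'$. Now use the bound for $\Omega$.

(iii) Write $\nu=\nu_{\Omega,X}$ and $u=u_{\mathbb F^d\otimes X}$. Let $\mu_t$ be the law of $\omega_g\otimes x+\omega_{g+t}\otimes x'$, with $g,x,x'$ independent and uniform. We make three comparisons.

First, apply (i) with $h=2$, push forward by $(x,x')\mapsto\omega_g\otimes x+\omega_{g+t}\otimes x'$, and average. The law associated with the new family is then within $7/|I|$ of $\sum_t\vartheta(t)\mu_t$.

Second, apply Lemma 4(iii) to $\vartheta-u_\Gamma$ with $v_g=\omega_g\otimes x_g$, and average over independent uniform $x_g$. The averaged measure has norm at most $\eta'$. It equals $\sum_t(\vartheta-u_\Gamma)(t)\mu_t$, except that $\mu_0$ is replaced by $\delta_0$, and by (6) this replacement costs at most $2\eta'$. So $\sum_t\vartheta(t)\mu_t$ is within $3\eta'$ of $\sum_tu_\Gamma(t)\mu_t=\nu*\nu$.

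Third, $\nu*\nu-u=(\nu-u)*(\nu-u)$ has norm at most $\eta^2$ by Lemma 4(ii). ∎

**Proposition 6.** *For $0<\eta\le1/64$ and $\xi>0$ there is $C$ with the following property. For every $d\ge1$, some family of at most $Cd^{1+\xi}$ vectors in $\mathbb F_2^d$ has a uniform law $\nu$ with $|\nu-u_{\mathbb F_2^d}|_s\le\eta$, where $s\le C\sqrt{\ln 2d}$.*

*Proof.* We first construct the auxiliary families $\Theta$. Let $\Gamma$ have dimension at least 2, and put $b=\lceil\log_2\dim\Gamma\rceil$. Let $\mathbb F'$ have $Q$ elements, where $Q$ is the least power of two with $Q\ge84b/\eta$. Take the family of Lemma 5(i) over $\mathbb F'$ with $h=2$ and $I=\mathbb F'$. Its $b$-th tensor power is $(\eta/12,4\log_2Q)$-good. Set $X=\mathbb F'$ and apply an $\mathbb F_2$-linear surjection onto $\Gamma$. This gives $\Theta$ with
$$|\Theta|=Q^{b+1},\qquad\eta'=\eta/12,\qquad2^{s'}=Q^4.$$

Now fix a large $h$. Let $|\mathbb F|$ and $|I|$ be the least powers of two that are at least $28h/\eta$ and $28/\eta$ respectively. Let $\Omega_0$ be the family $(1,t,\dots,t^{h-1})$, $t\in\mathbb F$. Obtain $\Omega_{i+1}$ by applying Lemma 5(iii) to $\Omega_i^{\otimes4}$. All sizes are powers of two, so the families can be indexed by $\mathbb F_2$-spaces. Since
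$$(4\eta)^2+\eta/4+\eta/4\le\eta,$$
each $\Omega_i$ is $(\eta,s_i)$-good in $\mathbb F^{h^{4^i}}$, with $s_i$ given by the lemma.

Put $N_i=\log_2|\Omega_i|$. Then $4N_i\le N_{i+1}\le4N_i+C_\eta(\log_2N_i)^2$. For large $h$ this implies $N_i\le5^iN_0$, and hence
$$4^{-i}N_i\le N_0+C_\eta\sum_{l\ge0}4^{-l-1}\big(\log_2(5^lN_0)\big)^2=(1+o(1))\log_2h\tag{7}$$
as $h\to\infty$, uniformly in $i$. For fixed $h$ and $\eta$, step $i$ has $Q=O(i+1)$. Thus $s_{i+1}\le2s_i+O((i+1)^4)$ and $s_i=O(2^i)$.

Choose $h_0$ large in terms of $\eta$ and $\xi$. If $d<h_0$, take all of $\mathbb F_2^d$. Otherwise choose $i\ge0$ with $h_0\le d^{4^{-i}}<h_0^4$, and set $h=\lceil d^{4^{-i}}\rceil$. Then $h^{4^i}\ge d$, and (7) gives $|\Omega_i|\le d^{1+\xi}$. Only finitely many values of $h$ occur and $4^i\le\log_2d$, so $s_i=O(\sqrt{\ln d})$. Finally take $X=\mathbb F$ and apply a linear surjection onto $\mathbb F_2^d$. This multiplies the size by the bounded factor $|\mathbb F|$. ∎

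## B Proofs

### B.1 Learning to learn

We take $G=\sqrt{\lambda(\mathbf x)}$ in part (i) and $G=\max\{\sqrt{\lambda(\mathbf x)},\sqrt\Lambda\}$ in part (ii). By Lemma 3 and (2), it suffices to bound
$$\mathbb E\,P\big(G(g_{\tilde D}-g_D)\big)\tag{8}$$
for each fixed $D\in\mathcal D_K$. This quantity is at most $PG$, which settles the case $\theta\ge1$.

Assume $\theta<1$. Let $\varepsilon=\theta^{\beta_r}$ in part (i) and $\varepsilon=\theta^{\kappa_r}$ in part (ii), and put $J=\lceil\log_2(1/\varepsilon)\rceil$. Then
$$1/T\le\sqrt\theta\le\varepsilon,\qquad1\le J\le\ln T,\qquad K4^J\le4K/\theta\le T.$$

Define the increasing envelope and its increments by
$$h_j=\max_{0\le i\le j}(g_{D_i}-2^{-i}),\qquad\Delta_j=h_j-h_{j-1}\ge0,\qquad\Delta_{j,a}=\min\{\Delta_j,2^{-a}\}.$$
Since $h_0=-1$, the stopping rule gives
$$\sum_{j=1}^J\Delta_j\le1+g_{\hat D}\quad\text{on every training sample.}\tag{9}$$

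For $1\le j\le J+1$, let $a(j)$ be the largest element of $\mathcal J\cup\{0\}$ that is less than $j$.

**Lemma 7.** *On every sample, $1+g_{\tilde D}\le2^{-a(J+1)}+\sum_{j=1}^J\Delta_{j,a(j)}$.*

*Proof.* For $a\in\mathcal J\cup\{0\}$ we have $g_{\tilde D}\le g_{D_a}\le h_a+2^{-a}$, that is,
$$1+g_{\tilde D}\le2^{-a}+\sum_{i\le a}\Delta_i.$$
If $\Delta_j\le2^{-a(j)}$ for all $j\le J$, take $a=a(J+1)$. Otherwise let $j$ be the first index where this fails, and take $a=a(j)$. Then $\Delta_i=\Delta_{i,a(i)}$ for $i\le a$, and $2^{-a}=\Delta_{j,a(j)}$. ∎

**Lemma 8.** *With probability at least $1-1/T$, the following holds for all $0\le a<j\le J$. Each of the functions $\varphi=\Delta_{j,a}$, $\varphi=G\Delta_{j,a}$ and $\varphi=\Delta_{j,a}-\Delta_{j,j-1}$ satisfies*
$$P\varphi\le\hat P\varphi+2^j\sqrt{\theta\,P\varphi^2}.$$

*Proof.* An update at stage $i$ decreases $\sum_k\|d_k-\hat d_k\|^2$ by at least $2\cdot4^{-i}-4^{-i}=4^{-i}$. This sum starts at no more than $K$, so stages $1,\dots,j$ contain at most $M=K4^j$ updates.

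Record each update by its task, atom, sign and stage. There are at most $(2TKJ+1)^M\le T^{4M}$ possible records. Replaying a fixed record defines $D_1,\dots,D_j$, and hence $\varphi\ge0$, using only the samples that the record names.

Condition on those samples and apply (4) to the others with $x=5M\ln T$. Except with probability $T^{-5M}$,
$$P\varphi-\hat P\varphi\le\frac MTP\varphi+\sqrt{\frac{10M\ln T}TP\varphi^2}\le\sqrt{\frac{18M\ln T}TP\varphi^2},$$
where we used $M\le T$. A union bound over stages, records and functions gives failure probability at most $3J^2T^{-4}\le1/T$. ∎

*Proof of Theorem 1(i).* Put $a_i=\lceil(i/r)\log_2(1/\varepsilon)\rceil$ and $\mathcal J=\{a_1,\dots,a_r\}$. Summing a geometric series on each interval $(a_{i-1},a_i]$ gives
$$\sum_j2^{j-a(j)}\le4r\varepsilon^{-1/r}=4r\varepsilon/\sqrt\theta.$$
Also $P(G\Delta_{j,a})^2\le4^{-a}S_\infty$. On the event of Lemma 8, Lemma 7 and (9) therefore give
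$$P\big(G(1+g_{\tilde D})\big)\le\hat P\big(G(1+g_{\hat D})\big)+(4r+1)\varepsilon\sqrt{S_\infty}.$$
By (1) and (2) we may replace $\hat D$ by $D$ on the right. Off the event, the left side is at most $\sqrt{S_\infty}$. Taking expectations bounds (8) by $(4r+2)\varepsilon\sqrt{S_\infty}\le6r\varepsilon\sqrt{S_\infty}$. ∎

*Proof of Theorem 1(ii).* Work on the event of Lemma 8, and let $\mathcal J$ be arbitrary for now. Put
$$o_j=\hat P(\Delta_j-\Delta_{j,j-1}),\qquad\varphi_j=\Delta_{j,a(j)}-\Delta_{j,j-1},\qquad c_j=\theta\,4^j2^{-a(j)}.$$
Lemma 8 gives $(P-\hat P)\Delta_{j,j-1}\le2\sqrt\theta\le2\varepsilon$. With Lemma 7 and (9),
$$Pg_{\tilde D}-\hat Pg_{\hat D}\le2^{-a(J+1)}+2J\varepsilon+\sum_j(P\varphi_j-o_j).\tag{10}$$
Since $0\le\varphi_j\le2^{-a(j)}$ and $\hat P\varphi_j\le o_j$, Lemma 8 also gives $P\varphi_j\le o_j+\sqrt{c_jP\varphi_j}$. Solving this inequality,
$$P\varphi_j-o_j\le c_j+\sqrt{c_jo_j}.\tag{11}$$
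If $a(j)=j-1$, then $\varphi_j=0$ and the term equals $-o_j$. We use this gain when some $o_j$ is large.

Define the default grid $\mathcal J_0=\{a_1,\dots,a_r\}$ by
$$a_i=\Big\lceil\frac{2^r-2^{r-i}}{2^{r+1}-1}\log_2\frac1\theta\Big\rceil.$$
Then $a_0=0$, $a_r=J$ and $\theta\,2^{2a_i-a_{i-1}}\le4\varepsilon$. For $a_{i-1}<j\le a_i$ put $q_j=a_i-j$, so that the default grid has $c_j\le4\varepsilon4^{-q_j}$. Let $j^*$ maximize $o_j4^{-q_j}$, call the maximum $o$, and put $q=q_{j^*}$. All of these quantities can be computed from the data.

If $o\le32J^2\varepsilon$, take $\mathcal J=\mathcal J_0$. By (11), the right side of (10) is at most
$$\varepsilon+2J\varepsilon+J\big(4\varepsilon+\sqrt{4\varepsilon o}\big)\le19J^2\varepsilon.$$

If $o>32J^2\varepsilon$, obtain $\mathcal J$ from $\mathcal J_0$ by replacing the element $j^*+q$ with $j^*-1$. No $a(j)$ decreases by more than $q+1$, and $a(j^*)=j^*-1$. The right side of (10) is then at most
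$$2J\varepsilon+2^q\big(2\varepsilon+8J\varepsilon+J\sqrt{8\varepsilon o}\big)-4^qo\le2J\varepsilon,$$
because the bracket is less than $o/3+o/2$.

Including the failure event, we obtain $\mathbb E\,Pg_{\tilde D}\le\mathbb E\,\hat Pg_{\hat D}+20J^2\varepsilon$. Write $G=\sqrt\Lambda+G'$. By (1), $\sqrt\Lambda\,\hat P(g_{\hat D}-g_D)\le\hat PG'$. Also $P(G(g_{\tilde D}-g_D))\le\sqrt\Lambda\,P(g_{\tilde D}-g_D)+PG'$. Thus (8) is at most $20J^2\varepsilon\sqrt\Lambda+2PG'$. ∎

### B.2 Lower bounds

In this section $c$ denotes positive constants depending only on $r$ and $\xi$. Put
$$\rho=4(r+1),\qquad\eta=\frac1{96r^3},\qquad\zeta=\frac{\eta^{(r+1)/2}}{(r+1)!\,\rho^r},\qquad\epsilon_0=\frac1{2(r+1)^2},$$
and let $q$ be the least integer with $2^q\ge8r\rho^2/\zeta^2$.

Scaling the labels and $\alpha$ by a common factor scales all risks by that factor. Scaling inputs and labels together scales both the risks and $\sqrt\Lambda$. It therefore suffices to take $\alpha=\rho$ and $\Lambda=4$, and to use finitely many inputs of arbitrary norm.

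**Blocks.** For $n\ge1$, the block of length $n$ is defined as follows. Let $V=(\mathbb F_2^q)^n$, and let $\Omega,\nu,s$ be given by Proposition 6. There are a law $\pi$ on subspaces of dimension at most $s$ and a decomposition $\nu-u_V=\sum_U\mu_U$ with $\|\hat\mu_U\|_\infty\le\eta\,\pi(U)$. Let
$$E=L_2\Big(\tfrac14\big(\delta_0+\nu+u_V+\mathbb E_{U\sim\pi}u_U\big)\Big).$$
The characters $\chi_\sigma$, indexed by $\sigma=(\sigma_1,\dots,\sigma_n)\in V$, are unit vectors of $E$. The map $B:E\to L_2(u_V)$, $Bw=w/2$, is a contraction.

For a character $\psi$ of $U$ write $w_U(\psi)=\mathbb E_{v\in U}w(v)\psi(v)$. Expanding $w$ in characters on each $U$ gives
$$\int w^2\,d\nu\le\int w^2\,du_V+\eta\,\mathbb E_{U\sim\pi}\|w_U\|_1^2.\tag{12}$$
For $\omega\in\Omega$ and $w,w'\in E$ define
$$\phi_\omega(w,w')=|\Omega|^{-1/2}\big(1-w(\omega)\big)_++\big(w'(0)-1\big)_++\mathbb E\big(\pm w_U(\psi)-w'_U(\psi)\big)_+,$$
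where $U\sim\pi$ and both $\psi$ and the sign are uniform. In each of the three terms, the linear part has second moment at most $4(\|w\|^2+\|w'\|^2)$. Finally put
$$\delta(n)=\tfrac12\min\{|\Omega|^{-1/2},4^{-s}\}\ge c\,n^{-1/2-\xi}.$$

**Lemma 9.**

*(i) $\phi_\omega(\chi_\sigma(\omega)\chi_\sigma,\chi_\sigma)=0$ for all $\omega$ and $\sigma$.*

*(ii) Let $F\subseteq E$ be a subspace of dimension at most $r$. For at least half of the $\omega\in\Omega$, we have $\phi_\omega(w,w')\ge\delta(n)$ for all $w'\in E$ and all $w\in F$ with $\|w\|\le\rho$ and $\|Bw\|^2\le\eta$.*

*Proof.* (i) The restriction of $\chi_\sigma$ to $U$ has one Fourier coefficient equal to 1 and all others zero. Each term therefore vanishes.

(ii) Suppose that such a pair has $\phi_\omega(w,w')<\delta(n)$. Then $w(\omega)>1/2$. Since $\sum_\psi w'_U(\psi)=w'(0)$,
$$\mathbb E_U(\|w_U\|_1-1)_+\le2^{s+1}\phi_\omega(w,w')\le2^{-s}.$$
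So $\|w_U\|_1>2$ has probability at most $2^{-s}$.

Let $\bar w$ be $w$ clipped to $[-2,2]$. If $\|w_U\|_1\le2$, then $\bar w=w$ on $U$. In all cases $\|\bar w_U\|_1^2\le4\cdot2^s$, by Parseval's identity. Applying (12) to $\bar w$ gives $\int\bar w^2d\nu\le4\eta+8\eta$. Hence $w$ lies in the compact set
$$\mathcal W=\Big\{w\in F:\ \|w\|\le\rho,\ \int\bar w^2d\nu\le12\eta\Big\},$$
which does not depend on $\omega$.

Choose from $\mathcal W$ a basis $w_1,\dots,w_{r'}$ of its span with maximal volume. By Cramer's rule, every element of $\mathcal W$ has coefficients in $[-1,1]$ in this basis. So $w(\omega)>1/2$ forces $|w_l(\omega)|>1/(2r)$ for some $l$. By Markov's inequality, the fraction of such $\omega$ is at most $r\cdot4r^2\cdot12\eta=1/2$. ∎

**The environments.** Let $K_0=K-\lceil K/(2r+4)\rceil$. Since $K\ge r+2$, we have $K_0\ge K(r+1)/(r+2)$, and therefore
$$rK\le(r+1)(1-2\epsilon_0)K_0.\tag{13}$$
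Let $n_0=\lceil T/K_0\rceil\le3T/K$. Integers $n_0\ge n_1\ge\dots\ge n_{r+1}=1$ will be chosen at the end.

Inside $H$ take mutually orthogonal subspaces $H_k$ and $H_k'$ for $k\le K_0$. Each is a direct sum of $r+1$ blocks, of lengths $n_1,\dots,n_{r+1}$. For $v\in H$, write $w=(w_{kj})$ for its components in $\bigoplus H_k$ and $w'=(w'_{kj})$ for those in $\bigoplus H'_k$. For each $k$ and $j$ draw an independent uniform secret $\sigma^{kj}\in(\mathbb F_2^q)^{n_j}$. Each value of the secrets defines one environment.

A task is generated by drawing the following independently:

- a uniform index $k\le K_0$;
- uniform positions $l_i\le n_i$ for $i\le r$, and a uniform $\omega_j$ from the family of each block;
- a level $j\in\{1,\dots,r+1\}$, with probability $p_j=\epsilon_0n_{j-1}/(2r^2n_0)$ for $j\ge2$ and the remaining probability $p_1\ge1/2$ for $j=1$.

In the space $L_2(u_V)$ of block $i$, let $\Pi_i$ project onto the characters $\chi_\sigma$ with $\sigma_{l_i}\ne\sigma^{ki}_{l_i}$. Define the contraction
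$$Mv=\big((\Pi_iBw_{ki})_{i<j},\ (w_{k'})_{k'\ne k}\big)$$
and the function
$$f(v)=\phi_{\omega_j}(w_{kj},w'_{kj})+\mathbb E_\epsilon\langle\epsilon,Mv\rangle_+,$$
where $\epsilon$ has independent uniform signs in a fixed orthonormal basis.

Mixing the four terms with equal weights, we can write $f(v)/4=\mathbb E(b-\langle v,x\rangle)_+$ for a finitely supported pair $(x,b)$ whose input covariance has norm at most 4. Fix $b^*$ at least $\rho$ times the norm of every possible input. Let the label $y$ be $b$ or $b^*$ with equal probability. For $\|v\|\le\rho$,
$$\mathbb E|\langle v,x\rangle-y|=f(v)/4+\mathbb E(b^*-b)/2.$$
Finally multiply inputs and labels at level $j$ by a factor $G_j>0$, also chosen at the end. This defines the task. It depends on the secrets only through the entries $\sigma^{ki}_{l_i}$ with $i<j$.

**The benchmark.** Let $z_k\in H_k$ and $z'_k\in H_k'$ both have components $(\chi_{\sigma^{kj}})_j$. Split the indices $k$ into $K-K_0$ groups of size at most $2r+3$. As atoms take the vectors $z_k$ and the group sums of the $z'_k$, all divided by $2(r+1)$. These are $K$ vectors of norm at most 1.

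A code of $\ell_1$-norm $\rho$ produces $\pm z_k$ plus the group sum containing $z'_k$. For the appropriate sign, this predictor has $f=0$ by Lemma 9(i). Since $f\ge0$, every dictionary $D$ satisfies
$$R_{\mathcal E}(A_D)-R_{\rm opt}\ge\tfrac14\,\mathbb E_\tau\Big[G_j\min_{\|\gamma\|_1\le\rho}f(D\gamma)\Big].\tag{14}$$

**What a dictionary must miss.** Fix $D\in\mathcal D_{rK}$, and let $F$ be the projection of its range onto $\bigoplus H_k$. Write $P_F$ and $P_k$ for the orthogonal projections onto $F$ and $H_k$. Let $F_k\subseteq F$ be spanned by the eigenvectors of $P_FP_kP_F$ with eigenvalue at least $1-\epsilon_0$. Call $k$ *thin* if $\dim F_k\le r$.

**Lemma 10.**

*(i) At least $\epsilon_0K_0$ indices are thin.*

*(ii) For a task with index $k$,*
$$\min_{\|\gamma\|_1\le\rho}f(D\gamma)\ge c\,\inf\{f(w,w'):\ w\in F_k,\ \|w\|\le\rho,\ w'\text{ arbitrary}\}.$$

*(iii) Each thin $k$ has a level $j=j(k,D)$ with the following property. If $w\in F_k$, $\|w\|\le\rho$ and $\|Bw_{ki}\|\le\zeta$ for all $i<j$, then $\|Bw_{kj}\|^2\le\eta$.*

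*Proof.* (i) The traces of the operators $P_FP_kP_F$ sum to $\dim F\le rK$. An index that is not thin contributes at least $(r+1)(1-\epsilon_0)$. By (13), the fraction of such indices is at most $(1-2\epsilon_0)/(1-\epsilon_0)\le1-\epsilon_0$.

(ii) Let $(w,w')$ be the components of $D\gamma$, and let $\tilde w$ be the projection of $w$ onto $F_k$. By the definition of $F_k$ and (5),
$$\sqrt{\epsilon_0}\,\|w-\tilde w\|\le\|w-P_kw\|\le3f(w,w').$$
As $f$ is 8-Lipschitz, $f(\tilde w,w')\le(1+24/\sqrt{\epsilon_0})f(w,w')$.

(iii) Otherwise each level $j\le r+1$ has a counterexample $w^j\in F_k$. Let $e_i$ be the unit vector in the direction of $Bw^i_{ki}$, and consider the matrix with entries $\langle e_i,Bw^j_{ki}\rangle$. Its diagonal entries exceed $\sqrt\eta$. In absolute value, the entries with $i<j$ are at most $\zeta$ and all entries are at most $\rho$. Every permutation other than the identity uses an entry with $i<j$, so the determinant exceeds
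$$\eta^{(r+1)/2}-(r+1)!\,\zeta\rho^r=0.$$
Thus $w^1,\dots,w^{r+1}$ are linearly independent, contradicting $\dim F_k\le r$. ∎

*Proof of Theorem 2.* We average over the secrets. Reveal to the learner all indices drawn for the training tasks, together with the secret entries on which those tasks depend. Given this information, the training data and the learner's randomness, the unrevealed entries remain independent and uniform.

Draw $k$ and $l_1,\dots,l_r$ for a new task. The probability that one of the entries $\sigma^{ki}_{l_i}$, $i\le r$, has been revealed is at most
$$\sum_{i\le r}\frac T{K_0n_i}\sum_{j>i}p_j\le\frac{\epsilon_0}2.$$
By Lemma 10(i), with probability at least $\epsilon_0/2$ the index $k$ is thin and none of these entries has been revealed. Condition on such an outcome.

Each $\mathrm{id}-\Pi_i$ is now uniform among $2^q$ orthogonal projections that sum to the identity. The map
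$$F_k\ni w\mapsto\big((\mathrm{id}-\Pi_i)Bw_{ki}\big)_{i\le r}$$
therefore has expected squared Hilbert–Schmidt norm at most $r2^{-q}\le\zeta^2/(8\rho^2)$. With probability at least $1/2$, it follows that
$$\|\Pi_iBw_{ki}\|\ge\|Bw_{ki}\|-\zeta/2\quad\text{for all }i\le r\text{ and all }w\in F_k\text{ with }\|w\|\le\rho.\tag{15}$$
Let $j=j(k,D)$. Independently, with probability at least $1/2$, the element $\omega_j$ satisfies Lemma 9(ii) for the subspace $\{w_{kj}:w\in F_k\}$.

Suppose both events occur, and consider the task of level $j$. Let $w\in F_k$ with $\|w\|\le\rho$, and let $w'$ be arbitrary. If $\|Bw_{ki}\|>\zeta$ for some $i<j$, then (15) and (5) give $f(w,w')\ge\zeta/6$. Otherwise Lemmas 10(iii) and 9(ii) give $f(w,w')\ge\delta(n_j)$. In both cases $f(w,w')\ge\zeta\delta(n_j)/6$.

The level of the new task is independent of everything above, and equals $j$ with probability $p_j$. By (14) and Lemma 10(ii), the average excess risk is at least
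$$c\min_{1\le j\le r+1}p_jG_j\,n_j^{-1/2-\xi},\qquad\text{where }p_j\ge c\,n_{j-1}/n_0.\tag{16}$$

It remains to choose $G_j$ and $n_j=\lceil n_0^{x_j}\rceil$.

For part (i), take $G_j=((r+1)p_j)^{-1/2}$ and $x_j=1-j/(r+1)$. Then $\mathbb E_\tau\|C_\tau\|\le4\sum_jp_jG_j^2=4$, and
$$\tfrac12(x_{j-1}-1)-\tfrac12x_j=-\beta_r\quad\text{for every }j.$$

For part (ii), take $G_j=1$ and $x_j=(2^{r+1}-2^j)/(2^{r+1}-1)$. Then every $\|C_\tau\|\le4$, and
$$x_{j-1}-1-\tfrac12x_j=-\kappa_r\quad\text{for every }j.$$

Thus (16) is at least $c\,n_0^{-\beta_r-\xi}$ in the first case and $c\,n_0^{-\kappa_r-\xi}$ in the second. Since $n_0\le3T/K$, and some value of the secrets has at least the average excess risk, the theorem follows. ∎

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024. arXiv:2312.13978.

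Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3, 1992.

Baxter, J. A model of inductive bias learning. *JAIR*, 12, 2000.

Bubeck, S., Rabani, Y., and Sellke, M. Online multiserver convex chasing and optimization. *SODA*, 2021. arXiv:2004.07346.

Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024. arXiv:2311.05398.

Even, M. and Massoulié, L. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

Kalai, Y. T., Raz, R., and Rothblum, R. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.

Kopparty, S., Meir, O., Ron-Zewi, N., and Saraf, S. High-rate locally correctable and locally testable codes with sub-polynomial query complexity. *JACM*, 64, 2017.

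Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, 1986.

Makarychev, K., Makarychev, Y., Sviridenko, M., and Ward, J. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequalities in Pure and Applied Mathematics*, 4, 2003.

Maurer, A., Pontil, M., and Romera-Paredes, B. Sparse coding for multitask and transfer learning. *ICML*, 2013. arXiv:1209.0738.

Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 17, 2016.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 44, 2016.

Rozenman, E. and Vadhan, S. Derandomized squaring of graphs. *RANDOM*, 2005.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

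Szarek, S. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations. *ICML*, 2021.

Zhang, T. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.
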